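# Which Shell Games Can Be Learned from Final Answers?

Claude

*Autonomous unpublished manuscript*

## Abstract

A vision-language model can follow the ball in a shell game once it writes out the ball's trajectory, while training on final answers has been observed to stall at chance. Known expressivity barriers begin at five cups and do not concern supervision. We classify all finite reversible tracking games by whether final answers suffice for efficient learning. A game is a fixed transitive permutation group, a video is a uniformly random string of tokens, and the learner does not know which move each token performs. If the game is a cascade of modular counters on its own state set, it is learnable in polynomial time. For every other game, we construct token libraries whose noiseless final answers are pseudorandom on a set of at least two states, assuming that learning parity with noise (LPN) is hard at an inverse-polynomial noise rate. Ordinary LPN over prime fields suffices for all primitive games and all shell games. The general case also uses a sparse-secret variant modulo prime powers. With $k$ cups, $j$ distinguishable balls and all permutations allowed as moves, final answers suffice exactly when $k\le4$ and $j\ge k-1$, assuming binary LPN.

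## 1 Introduction

Liu and Lee (2026) found that vision-language models perform near chance when tracking three identical objects. Direct-answer training did not help, whereas a model that generated explicit trajectories exceeded 90% accuracy. They also proved that tracking five or more objects is $\mathbf{NC}^1$-complete.

That theorem limits what a fixed-depth transformer can represent. It leaves open when intermediate *supervision* is needed. The three-cup game is representable in constant depth (Liu et al., 2023), and a model with a long chain of thought might discover a tracking procedure from outcome rewards alone. We therefore ask which tracking games any efficient algorithm can learn from final answers.

The answer depends on how the moves act on the states. Following an edge of a rotating tetrahedron is easy, but under LPN, following a vertex is hard. What matters is whether the answer itself splits into a sequence of counters, each driven by the earlier ones.

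**Contributions.** All results concern uniformly random strings of tokens whose meanings must be learned.

- We give a polynomial-time learner for every counter cascade.
- We prove that every other game contains a group-theoretic obstruction, which we call a hidden register.
- We prove that every hidden register yields pseudorandom answers under the LPN assumption for its modulus. The main tool turns noisy linear equations into exactly labelled random words over a finite $p$-group, which need not be abelian.
- Using only prime-field LPN, we classify all shell games and obtain an all-or-nothing law for primitive games.

## 2 Learning Problem

### 2.1 Task Formulation

A *game* is a group $G$ of permutations of a finite set $X$, acting transitively on the right. It has a start state $x_0$ with stabilizer $H$. The game is fixed and known.

A *library* is an unknown map $\varphi:[n]\to G$. Each token stands for a clip, and $\varphi$ gives the move shown in that clip. A *video* is a uniformly random $w\in[n]^T$. Its *answer* is
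$$f_\varphi(w)=x_0\,\varphi(w_1)\cdots\varphi(w_T).$$

The game is *learnable from answers* if an algorithm given independent examples $(w,f_\varphi(w))$ returns, for every $\varphi$, a predictor with expected error at most $\varepsilon$. Training and prediction must take time $\mathrm{poly}(n,T,1/\varepsilon)$ and are otherwise unrestricted. In particular, they may use recurrence, chain of thought, or reinforcement learning on outcome rewards.

### 2.2 Hardness Assumptions

Let $r$ be a prime power, $d$ a size parameter, and $\eta=1/\lceil d^\delta\rceil$ for a rational $\delta\in(0,1)$. A *real sample* for a secret $\mathbf s_0$ is a pair $(\mathbf a,\langle\mathbf a,\mathbf s_0\rangle+e)$ over $\mathbb Z_r$, with $\mathbf a$ uniform. The error $e$ is uniform with probability $\eta$ and zero otherwise. A *null sample* is a uniform pair.

**Assumption LPN($r$).** For some $\delta\in(0,1)$ the following holds.

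- *If $r$ is prime:* for uniform $\mathbf s_0\in\mathbb Z_r^d$, no probabilistic polynomial-time algorithm with sample access distinguishes real from null samples with non-negligible advantage.
- *If $r$ is not prime:* for every $c$ there is a $k_0$ such that no algorithm running in time $d^c$ has advantage at least $d^{-c}$ for infinitely many $d$. Here $\mathbf s_0\in\{0,1\}^{k_0d}$ has a single, uniformly placed 1 in each of $k_0$ groups of $d$ coordinates.

The first case is standard low-noise LPN (Blum et al., 1993; Alekhnovich, 2003), and an arbitrarily small $\delta$ is enough. The second is a ring version of learning sparse parities with noise. See Chen et al. (2024) for low-noise algorithms for the binary problem.

## 3 Theoretical Analysis

Write $A\prec B$ if there is a chain $A=A_0\le\dots\le A_l=B$, with $l\ge0$, in which each subgroup is normal of prime index in the next.

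**Definition 1 (Counter cascade).** A game is a *counter cascade* if $H\prec G$.

The state of a cascade is a tuple of residues modulo primes. A move adds to each residue an amount determined by the move and the earlier residues.

**Definition 2 (Hidden register).** Let $p\ne q$ be primes. An *active pair* $(P,\tau)$ consists of a $p$-subgroup $P$ and an element $\tau$ of $q$-power order such that $\tau$ normalizes $P$, $\tau^q$ centralizes $P$, and $[P,\tau]=P$.

A *hidden register* is an active pair in a subgroup $L\le G$ such that the orbit $Y=x_0L$ has at least two states and the normal closure $N$ of $P$ in $L$ is transitive on $Y$. Its *modulus* $r$ is the order of $\tau$.

For three cups, take $L=S_3$, $P=\langle(123)\rangle$ and $\tau=(12)$. The parity of the swaps controls the direction of later rotations, but the answer does not report that parity. Non-abelian $P$ cannot be avoided in general: for $SL_2(3)$ acting on the nonzero vectors of $\mathbb F_3^2$, the only choice is the quaternion group.

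**Theorem 1.**

**(a)** *Every counter cascade is learnable from answers.*

**(b)** *Every other game has a hidden register.*

**(c)** *Suppose a game has a hidden register with modulus $r$ and orbit $Y$, and assume LPN($r$). Then there is an efficiently samplable distribution of libraries, with $n,T=\mathrm{poly}(d)$, for which polynomially many examples $(w,f_\varphi(w))$ are computationally indistinguishable from pairs $(w,z)$ with $z$ independent and uniform in $Y$.*

In case (c), every efficient learner has accuracy at most $1/|Y|+d^{-c}$, for every constant $c$, except with negligible probability. Otherwise, testing its predictor on fresh examples would distinguish the two distributions.

*Proof Sketch.* A cascade is learned one counter at a time by linear algebra (Lemma 1). A minimal subgroup that does not act as a cascade contains a hidden register (Lemma 2).

For (c), we must produce exact answers from noisy samples. We combine the samples so that any bounded number of errors cancels inside $P$ (Lemma 4). We then correct the distribution so that the resulting words are uniform subject to a prescribed product (Lemma 5). These words are used to compensate for the errors elsewhere in the video (Lemma 6). Appendix A gives the full proof. ∎

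A game with $|X|\ge2$ is *primitive* if $G$ preserves no nontrivial partition of $X$.

**Corollary 2 (All or nothing).** *A primitive game is either a single counter modulo a prime, or has a hidden register of prime modulus $q$ with $Y=X$. In the second case, under LPN($q$), no efficient learner beats chance by an inverse polynomial on all libraries.*

*Proof.* Nontrivial normal subgroups of a primitive group are transitive. We may thus take $L=G$, and need only an active pair with $P\ne1$ and $\tau$ of prime order. Let $U$ be a minimal normal subgroup.

If $U$ is abelian, it is a regular elementary abelian $p$-group on which $H$ acts faithfully and irreducibly. If $H=1$, the game is a prime counter. Otherwise $H$ is not a $p$-group, because a $p$-group would fix a nonzero vector. Take $\tau\in H$ of prime order $q\neq p$ and $P=[U,\tau]$.

If $U$ is non-abelian, it is a product of non-abelian simple groups. It has no nontrivial normal 2-subgroup, and by the odd order theorem it contains an involution $\tau$. By the Baer–Suzuki theorem, an involution lying in no normal 2-subgroup inverts an element of odd prime order (Isaacs, 2008). Let that element generate $P$. ∎

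**Corollary 3 (Shell games).** *Let $S_k$ act on the placements of $j$ distinguishable balls under distinct cups, where $1\le j\le k$. Under LPN(2), this game is learnable from answers if and only if $k\le4$ and $j\ge k-1$.*

*Proof.* If $j\le k-2$, take $L=S_k$, $P=\langle(123)\rangle$ and $\tau=(12)$. Then $N=A_k$ is transitive on all placements. If $j\ge k-1$, then $H=1$. For $k\le4$ the group is solvable, so $H\prec G$. For $k\ge5$, take $L=N=A_k$, the same $P$, and $\tau=(12)(45)$. ∎

## 4 Consequences for Supervision

**Trajectories Always Suffice.** A learner shown every intermediate state can memorize the observed transitions. Among $m+1$ videos, at most $n|X|$ use a state–token pair that no other video uses. By symmetry, its expected error after $m$ videos is at most $n|X|/(m+1)$.

**Richer Final Answers Sometimes Suffice.** With three or four cups, reporting the entire final arrangement restores learnability. With five or more cups, even that report can be pseudorandom among the even arrangements, under LPN(2). No additional label computed from the final arrangement then helps.

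**A Single Library Can Be Hard.** When $r$ is prime, the library of Appendix A.5 is determined up to renaming tokens by the number of zero $b_i$. The most likely number has probability at least $1/(n+1)$, and conditioning on it preserves negligible probabilities. So under LPN($r$), one fixed library of each size defeats every efficient learner that is invariant under renaming tokens. An example is a network whose token embeddings are initialized i.i.d. and trained by a rule that treats all tokens alike.

## 5 Related Work

**Expressivity of State Tracking.** Liu et al. (2023) simulate solvable automata with constant-depth transformers. Petty et al. (2026) show that solvability is the exact boundary for log-precision averaging-attention transformers, assuming $\mathbf{TC}^0\ne\mathbf{NC}^1$. Liu and Lee (2026) bring the $\mathbf{NC}^1$ barrier to video. Counter cascades form a strict subclass of the solvable games, and Theorem 1 applies to every efficient architecture.

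**Learning Automata.** Kearns and Valiant (1994) prove cryptographic hardness under specially chosen distributions. Ergün et al. (1995) learn width-two branching programs and show that distribution-free learning at width three is as hard as learning DNF. For uniform inputs, Daniely and Vardi (2021) prove hardness from local pseudorandom generators, and Giapitzakis et al. (2025) prove statistical-query hardness for shuffle automata. Both use a growing number of states. Here the state set is fixed, the alphabet grows, and every permutation action is classified.

**Intermediate Supervision.** Wies et al. (2023) and Joshi et al. (2025) separate learning with and without intermediate steps for particular tasks. Parity, the usual hard example for gradient methods, is a cascade and lies on the easy side of Theorem 1.

**Techniques.** Boneh et al. (2018) proposed mixing moduli 2 and 3 to obtain candidate weak pseudorandom functions, and the three-cup answer has that shape. We borrow the polynomial view of $p$-group computation (Barrington et al., 1990), Prouhet's cancellation of low-degree sums, and the telescoping masks of Kilian (1988). Representing a dense equation by tokens with random codes is close to the reduction of Bangachev et al. (2024).

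## 6 Limitations and Future Work

Our learner starts without knowing what the tokens mean, and a pretrained vision encoder may supply some of that knowledge. The hard videos are long, include identity moves, and use some moves much more often than others. The theorem therefore does not by itself explain the short-video experiments of Liu and Lee. Indeed, if every three-cup token must be a transposition, each acts on $\mathbb F_3$ as $x\mapsto c-x$, and linear algebra learns the answers.

The non-prime case of our assumption is less studied than ordinary LPN, and we do not know how to remove it from the general classification. Restricted move sets, balanced libraries, and the exact best accuracy for imprimitive games also remain open.

## 7 Conclusion

Under the stated LPN assumptions, a finite reversible tracking game is efficiently learnable from final answers on uniformly random videos exactly when it is a counter cascade. In every other game there are libraries for which trajectories make learning easy and final answers do not.

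## Appendix A: Proof of Theorem 1

Distance means total variation distance, and $|e|$ is the number of nonzero entries of $e$. Implicit constants may depend on the game and on the fixed integers $t,\ell,k_0$, unless stated otherwise.

### A.1 Learning Cascades

**Lemma 1.** *Every counter cascade is learnable from answers.*

*Proof.* Let $G=H_0\trianglerighteq\dots\trianglerighteq H_l=H$ have prime indices, and let $X_i$ be the set of right cosets of $H_i$. The answer determines the final state in every $X_i$. Choosing coset representatives identifies $X_{i+1}$ with $X_i\times\mathbb F_p$, where $p=[H_i:H_{i+1}]$, so that
$$(y,z)g=(yg,\ z+c(y,g))$$
for a known function $c$.

A *tracker* for level $i$ is a machine $\hat y_j=\delta_j(\hat y_{j-1},w_j)$ with states in $X_i$ and time-dependent transitions. It has error $\varepsilon$ if there are maps $\theta_j:X_i\to X_i$, with $\theta_0=\theta_T=\mathrm{id}$, such that the true states satisfy $y_j=\theta_j(\hat y_j)$ for all $j$, except with probability $\varepsilon$. The learner need not know these maps. We show by induction that a tracker of expected error $\varepsilon$ can be found in polynomial time. Level 0 is trivial.

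Take a level-$i$ tracker of expected error $\varepsilon_0$. Let $u(w)\in\mathbb F_p^\Delta$, with $\Delta=Tn|X_i|$, indicate the triples $(j,w_j,\hat y_{j-1})$. When the tracker is correct, the total increment of the next counter is $\langle c^*,u(w)\rangle$, where
$$c^*(j,a,y)=c(\theta_{j-1}(y),\varphi(a)).$$

Draw $m$ new examples. Let $\hat c$ solve the resulting linear equations, or be zero if there is no solution. With probability at least $1-m\varepsilon_0$, the vector $c^*$ is a solution. By symmetry, a fresh $u(w)$ lies outside the span of the $m$ observed vectors with probability at most $\Delta/(m+1)$. Hence
$$\Pr[\langle c^*-\hat c,u(w)\rangle\ne0]\le\varepsilon_1:=m\varepsilon_0+\Delta/(m+1).$$
Extend the tracker by a counter $\hat z_j$ with increments $\hat c$.

Fix the training outcome and a time $j$. The inner product above splits as
$$D_j(w_{\le j})+R_j(\hat y_j,w_{>j}).$$
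The suffix is independent of the prefix, so it can be fixed to a value $w^*$ without increasing the probability that this sum is nonzero. Decode $(\hat y_j,\hat z_j)$ as
$$\big(\theta_j(\hat y_j),\ \hat z_j-R_j(\hat y_j,w^*)\big).$$
At $j=T$ this map is the identity. The new expected error is at most $\varepsilon_0+T\varepsilon_1$. Choose $m$ and then $\varepsilon_0$ to make it at most $\varepsilon$. There are constantly many levels, so the total time is polynomial. ∎

### A.2 Finding a Hidden Register

We use two standard facts (Isaacs, 2008).

- *Coprime action.* If $\tau$ has order prime to $p$ and acts on a finite $p$-group $C$, then $[[C,\tau],\tau]=[C,\tau]$. Its fixed points in $C$ map onto its fixed points in any quotient by an invariant normal subgroup.
- *A consequence of Frobenius's normal complement theorem.* A non-nilpotent finite group has a $p$-subgroup that is normalized, but not centralized, by a $q$-element for some primes $q\ne p$.

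**Lemma 2.** *A game that is not a counter cascade has a hidden register.*

*Proof.* Let $L\le G$ have least order subject to $H_L\not\prec L$, where $H_L=H\cap L$. Then $Y=x_0L$ has at least two states. If $N_1\trianglelefteq L$ is intransitive on $Y$, then $N_1H_L$ is a proper subgroup, so minimality gives
$$H_L\prec N_1H_L.\tag{1}$$

A product of two intransitive normal subgroups $N_1,N_2$ is intransitive. Otherwise, multiplying the chain (1) by $N_2$ gives $N_2H_L\prec N_1N_2H_L=L$. Together with (1) for $N_2$, this gives $H_L\prec L$.

Let $N_0$ be generated by the groups $P$ of all active pairs in $L$. It is normal, and we claim that $L/N_0$ is nilpotent. If not, a $q$-element $\bar\tau$ of the quotient acts nontrivially on a $p$-subgroup $\bar P$. Replace $\bar\tau$ by a power that still acts nontrivially and whose $q$-th power acts trivially.

Let $P_1$ be a Sylow $p$-subgroup of the preimage of $\bar P$. By the Frattini argument, some preimage of $\bar\tau$ normalizes $P_1$. Let $\tau$ be its $q$-part. By coprime action, $C=C_{P_1}(\tau^q)$ maps onto $\bar P$, and $([C,\tau],\tau)$ is active. Thus $[C,\tau]\le N_0$, so $\bar\tau$ centralizes $\bar P$. This contradiction proves the claim.

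Nilpotency of the quotient gives $N_0H_L\prec L$. By (1), $N_0$ must therefore be transitive. It is the product of the normal closures of the groups $P$, so one of those closures is transitive. ∎

### A.3 Mixing and Error Cancellation

Fix a hidden register, and put $\sigma(g)=\tau g\tau^{-1}$ on $P$. Then $\sigma^q=1$. For $g\in P^K$ and $y\in\mathbb Z_r^K$, write
$$\Pi(g,y)=\sigma^{y_1}(g_1)\cdots\sigma^{y_K}(g_K).$$
For a fixed $\ell\ge1$, let $Q_\ell$ be the $p$-group of all functions $\mathbb Z_q^\ell\to P$ under pointwise multiplication.

**Lemma 3.** *Let $g\in P^K$, $y\in\mathbb Z_r^K$, $m\in\mathbb Z_r^{K\times\ell}$ and $h\in L^K$ be independent and uniform. Each statement below holds up to expected distance $2^{-\Omega(K)}$.*

1. *Given $g$, the element $\Pi(g,y)$ is uniform in $P$.*
2. *Given $g$, the function $\beta\mapsto\Pi(g,m\beta)$ is uniform among the elements of $Q_\ell$ with value $\Pi(g,0)$ at $0$.*
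3. *Given $h$, the element $h_1g_1\cdots h_Kg_K$ is uniform in its coset of $N$.*

*Proof.* In each case we multiply independent factors, and a revealed letter determines each factor modulo a normal subgroup $B$. The three subgroups are $P$, $\{F\in Q_\ell:F(0)=1\}$ and $N$. For a word $\theta$ of revealed letters, let $S(\theta)$ be the support of the product.

Suppose that the sets $S(\theta)$ containing $1$ generate $B$. Since $S(\theta\theta')=S(\theta)S(\theta')$, concatenation gives a fixed word $\theta^*$ with $S(\theta^*)=B$. Given $\theta^*$, the law of the product is a mixture that puts constant weight on the uniform law on $B$. Each of $\Omega(K)$ disjoint windows independently equals $\theta^*$ and uses that component with constant probability. One such window makes the whole product uniform in its coset.

It remains to check generation. In case 1, the words $(a,a^{-1})$ give the elements $\sigma(a)a^{-1}$, which generate $[P,\tau]=P$. In case 3, the words $(h,h^{-1})$ give all conjugates of $P$.

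For case 2, we first show that the functions $\beta\mapsto\sigma^{\langle\mu,\beta\rangle}(a)$, with $\mu\in\mathbb Z_q^\ell$ and $a\in P$, generate $Q_\ell$. It suffices to check this in the Frattini quotient, which consists of the functions into the Frattini quotient $V$ of $P$. On $V$ the map $\sigma-1$ is onto, so $1+\sigma+\dots+\sigma^{q-1}=0$. Therefore
$$\sum_\mu\sigma^{\langle\mu,\beta-\beta_0\rangle}v=q^\ell v\cdot\mathbf 1[\beta=\beta_0],$$
and these functions span.

The words $(c,a,(ca)^{-1})$ give the elements $c\,\sigma^{\langle\mu,\cdot\rangle}(a)a^{-1}c^{-1}$. They generate a subgroup of $B$ that is normalized by the constant functions and, together with them, generates $Q_\ell$. That subgroup is therefore $B$. ∎

The next lemma is the central step. Its matrices are surjective, so they preserve all the randomness of the samples. Even so, sparse errors passed through them leave a group product unchanged.

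**Lemma 4.** *Fix a finite $p$-group $Q$, an automorphism $\sigma$ with $\sigma^q=1$, a distribution on $Q$, and an integer $t$. For every $K$ one can list, in time $2^{\mathrm{polylog}K}$, a family $\mathcal M$ of surjective linear maps $\mathbb Z_r^J\to\mathbb Z_r^K$, with $J=K^{O(1)}$, that has the following property. With probability $1-2^{-\Omega(K)}$ over independent draws $a_1,\dots,a_K$, some $M\in\mathcal M$ satisfies*
$$\prod_{j=1}^K\sigma^{(Me)_j}(a_j)=\prod_{j=1}^Ka_j\qquad\text{whenever }|e|\le t.\tag{2}$$

*Proof.* Let $A$ be the support of the distribution. Let $I$ be the augmentation ideal of $\mathbb F_p[Q]$. Since $Q$ is a $p$-group, $I^\nu=0$ for some constant $\nu$, and $Q\subseteq1+I$.

*Step 1: matrices from points.* Assign distinct nonzero points $z_1,\dots,z_K$ of an $\mathbb F_p$-space to the positions. Index columns by nonzero linear forms $\lambda$, and set
$$M_{j,\lambda}=\mathbf 1[\lambda(z_j)=1].$$
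Let $\zeta$ be a primitive $p$-th root of unity over $\mathbb F_q$. Each function $\zeta^{\lambda(\cdot)}-1$ is a linear combination of these indicators, since $\lambda=c$ is the same condition as $\lambda/c=1$ for $c\neq0$. By Fourier inversion, these functions span all functions vanishing at zero. So $M$ has full row rank modulo $q$ and is surjective over $\mathbb Z_r$.

Let $\Psi$ be the set of $\mathbb Z_r$-valued functions on the space that vanish at zero and depend on at most $t$ linear forms. If $|e|\le t$, then $(Me)_j=\psi(z_j)$ for some $\psi\in\Psi$. For $\psi\in\Psi$ and $a\in Q$, the map $z\mapsto\sigma^{\psi(z)}(a)-1$ is an $I$-valued polynomial of degree at most $t(p-1)$.

*Step 2: low-degree products vanish.* We claim that there is a constant $b$ such that, for every $f:\mathbb F_p^b\to Q$ with $f-1$ of degree at most $t(p-1)$, the product of all values of $f$ in lexicographic order is $1$.

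Suppose that $f-1$ has values in $I^i$ and degree at most $\Delta$. Take the ordered product over the last $\Delta+1$ variables and expand it. The first-order term vanishes, because a polynomial of degree at most $\Delta$ sums to zero over $\mathbb F_p^{\Delta+1}$. The result, minus $1$, thus has values in $I^{i+1}$. Its degree in the remaining variables is at most $\nu\Delta$. Repeating this $\nu$ times proves the claim.

*Step 3: cells.* Put $D=\lceil\log_pK\rceil+1$, and use the space $\mathbb F_p^D\times(\mathbb F_{p^b})^D$. Then $J=K^{O(1)}$. The second factor contains at least $K$ lines over $\mathbb F_{p^b}$, any two meeting only at zero.

A *cell* is a string of $p^b-1$ equal letters $a$. Give it its own line $W$ and an *address* $\alpha\in\mathbb F_p^D$. Assign to its positions the points $(\alpha,\xi)$, for $\xi\in W\setminus\{0\}$ in lexicographic order with respect to an $\mathbb F_p$-basis. Positions outside cells receive fixed distinct points $(\alpha,0)$ with $\alpha\ne0$. All points are then distinct and nonzero, whatever the addresses.

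Define $\gamma_{\alpha,a}:\Psi\to Q$ by
$$\gamma_{\alpha,a}(\psi)=\sigma^{\psi(\alpha,0)}(a),$$
and regard $\prod_j\sigma^{\psi(z_j)}(a_j)$ as a function of $\psi$. An outside position contributes a factor $\gamma_{\alpha,a}$. By Step 2, a cell contributes $\gamma_{\alpha,a}^{-1}$. We will choose the addresses to make the total product constant.

*Step 4: few corrections are needed.* Let $\Gamma$ be the group generated by all $\gamma_{\alpha,a}$ with $a\in A$. By Step 1,
$$\gamma_{\alpha,a}=1+\sum_\mu\mu(\alpha)\,n_{\mu,a},$$
where $\mu$ ranges over the $D^{O(1)}$ monomials of degree at most $t(p-1)$, and $n_{\mu,a}:\Psi\to I$ does not depend on $\alpha$. Hence $\Gamma-1$ lies in the span of the products of fewer than $\nu$ of the $n_{\mu,a}$. It follows that
$$\log|\Gamma|\le D^{O(1)}.$$

Let $\Gamma_0$ be the kernel of evaluation at $\psi=0$, and let $\Gamma_{i+1}=[\Gamma_i,\Gamma]$. Then $\Gamma_\nu=1$. Since $\gamma_{0,a}$ is the constant $a$, the group $\Gamma_0$ is the normal closure of the elements $\gamma_{\alpha,a}\gamma_{0,a}^{-1}$. So the central factor $\Gamma_i/\Gamma_{i+1}$ is generated by the iterated commutators
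$$[\gamma_{\alpha,a}\gamma_{0,a}^{-1},\ \gamma_{\alpha_1,a'_1},\dots,\gamma_{\alpha_i,a'_i}].\tag{3}$$
An irredundant generating set has at most $\log_2|\Gamma|$ members. Each element of this factor is therefore a product of at most $|Q|\log_2|\Gamma|$ elements (3).

*Step 5: making the corrections.* Since $\gamma=(\gamma^{-1})^{|Q|-1}$, each element (3) is the contribution of a bounded string of cells. The letters of that string depend only on $(a,a'_1,\dots,a'_i)$. If all its addresses are zero, it contributes $1$.

Concatenate these finitely many strings, over all $i<\nu$ and all letter tuples, into a fixed word $a^*$. By choosing addresses, one occurrence of $a^*$ can be made to contribute $1$ or any single element (3).

Let $R=D^{O(1)}$ be an integer upper bound on $\nu|Q|\log_2|\Gamma|$. Except with probability $2^{-\Omega(K)}$, the random word contains $R$ disjoint occurrences of $a^*$. Start with all of them contributing $1$. The total product then equals the constant $\prod_ja_j$ modulo $\Gamma_0$.

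If the equality holds modulo $\Gamma_i$, use at most $|Q|\log_2|\Gamma|$ unused occurrences to correct it modulo $\Gamma_{i+1}$. Their locations do not matter, because their contributions are central modulo $\Gamma_{i+1}$. After $\nu$ rounds, (2) holds.

The matrix is determined by $R$ locations and $O(R)$ addresses. Let $\mathcal M$ consist of all $K^{O(R)}$ possibilities. ∎

### A.4 Blocks with Prescribed Values

Write a sample $(\mathbf a,b)$ as $\mathbf v=(-\mathbf a,b)\in\mathbb Z_r^{d'}$, where $d'=O(d)$, and put $\mathbf s=(\mathbf s_0,1)$. Given its error $e$, a real sample is uniform subject to $\langle\mathbf v,\mathbf s\rangle=e$. The last unit vector $\mathbf u$ satisfies $\langle\mathbf u,\mathbf s\rangle=1$.

From now on, $K=\lceil\log^2d\rceil$. A *block* is a pair $(g,\mathbf x)\in P^K\times\mathbb Z_r^{K\times d'}$, and its *value* is $\Pi(g,\mathbf x\mathbf s)$.

**Lemma 5.** *Fix $t$ and $\ell$. There is an algorithm, running in time $d^{1+o(1)}$, that takes a matrix $B\in\mathbb Z_r^{\ell\times d'}$, a function $F\in Q_\ell$ and fresh samples, and outputs a block. Up to distance $\eta^td^{o(1)}$:*

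- *with real samples, for every $\mathbf s$, the block is uniform conditioned on having value $F(B\mathbf s\bmod q)$;*
- *with null samples, the block is uniform.*

*Proof.* Let $\Omega$ be the set of triples $\omega=(g,m,y)$ as in Lemma 3. Define letters $a_j\in Q_\ell$ and their product by
$$a_j(\beta)=\sigma^{y_j+(m\beta)_j}(g_j),\qquad\Phi(\omega)=a_1\cdots a_K.$$
For uniform $\omega$ the letters are i.i.d. Apply Lemma 4 to them, with $\sigma$ acting pointwise. We have $|\mathcal M|,J=d^{o(1)}$. Let $M_\omega$ be the first matrix in $\mathcal M$ satisfying (2), or the first matrix if none does.

Write $\omega+z$ for $(g,m,y+z)$. Errors will move $\omega$ to $\omega+M_\omega e$. We choose the law of $\omega$ so that it becomes almost uniform *after* this move.

Let $e$ be a vector of $J$ independent errors, conditioned on $|e|\le t$. This conditioning costs distance at most $(J\eta)^{t+1}$. The move acts on densities relative to the uniform law by
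$$(\mathcal Pf)(\omega)=\sum_{M\in\mathcal M}\sum_e\Pr[e]\ \mathbf 1[M_{\omega-Me}=M]\ f(\omega-Me).$$
The terms with $e=0$ sum to $\Pr[e=0]f(\omega)$. In the operator norm for the supremum norm, it follows that
$$\|\mathrm{Id}-\mathcal P\|\le(1+|\mathcal M|)J\eta=\eta d^{o(1)}.$$

Set
$$f=\sum_{i=0}^t(\mathrm{Id}-\mathcal P)^i\mathbf 1.$$
For large $d$, its values lie in $[1/2,2]$. Its mean is $1$, since $\mathcal P$ preserves means. Moreover,
$$\mathcal Pf=\mathbf 1-(\mathrm{Id}-\mathcal P)^{t+1}\mathbf 1.\tag{4}$$
Direct enumeration evaluates $M_\omega$ and $f(\omega)$ in time $d^{o(1)}$, so we can sample from $f$ by rejection.

The algorithm draws $\omega$ from $f$ conditioned on $\Phi(\omega)=F$. By Lemma 3(2), this event has constant probability, so $O(K)$ attempts suffice up to negligible error. It then collects $J$ samples as the rows of a matrix $V$, and outputs $g$ together with
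$$\mathbf x=M_\omega V+y\mathbf u^\top+mB.$$

*Real samples.* Put $e=V\mathbf s$, $\beta=B\mathbf s$ and $\omega'=\omega+M_\omega e=(g,m,y')$. Since $M_\omega$ is surjective, given $\omega$ and $e$ the matrix $\mathbf x$ is uniform subject to $\mathbf x\mathbf s=y'+m\beta$.

Before conditioning on $\Phi(\omega)=F$, equations (2) and (4) show that $(\omega',\Phi(\omega))$ is within $\eta^td^{o(1)}$ of $(U,\Phi(U))$, for uniform $U\in\Omega$. Conditioning increases this distance by at most a constant factor.

For uniform $U=(g,m,y')$, the pair $(g,y'+m\beta)$ is uniform and independent of $m$, and it determines $\Phi(U)(\beta)$. Apply Lemma 3(2) with the origin moved to $\beta$. Given this pair, the other values of $\Phi(U)$ are jointly uniform, up to expected distance $2^{-\Omega(K)}$. Conditioning on $\Phi(U)=F$ thus leaves the pair uniform subject to $\Pi(g,y'+m\beta)=F(\beta)$, up to the same order of distance. This is the first claim.

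*Null samples.* By surjectivity, $\mathbf x$ is uniform and independent of $\omega$. The law of $g$ is the same as with real samples, since $g$ is chosen before they are read. By the first claim and Lemma 3(1), this law is within the stated distance of uniform. ∎

### A.5 Simulating Uniform Videos

The hard library has three kinds of tokens.

- **Hidden tokens.** For each *pack* $i\in[d^5]$, choose an independent uniform $b_i\in\mathbb Z_r$. For $\kappa\in\mathbb Z_r$, token $(i,\kappa)$ performs $\tau^{\kappa b_i}$.
- **Inner tokens.** There are $d$ tokens for each element of $P$.
- **Outer tokens.** There is one token for each element of $L$.

Thus $n=rd^5+|P|d+|L|$. Set $T=nK^2$. Nothing here depends on $t$ or $k_0$.

The reduction chooses uniform *codes* $\mathbf c_i\in\mathbb Z_r^{d'}$ once, and implicitly sets $b_i=\langle\mathbf c_i,\mathbf s\rangle$. Since the last entry of $\mathbf s$ is $1$, the $b_i$ are independent and uniform.

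**Lemma 6.** *Fix $t$. There is an algorithm that takes the codes and fresh samples and outputs a pair $(w,z)$. For large $d$, it runs in time $d^{C_0}$ with $C_0$ independent of $t$ and $k_0$. Up to distance $d^2\eta^t$, averaged over the codes:*

- *with real samples, $w$ is uniform and $z=f_\varphi(w)$;*
- *with null samples, $(w,z)$ is uniform in $[n]^T\times Y$.*

*Proof.*

*Step 1: the layout.* Sample the kind of token at each position, and the pack at each hidden position, with their correct probabilities. The non-hidden tokens divide the video into possibly empty *runs* of hidden tokens. The outer tokens divide it into *chunks*. Call a run *short* if it is the last run or has length below $d^2$, and *long* otherwise.

Except with probability $d^{-t}$, all of the following hold.

1. There are between $2K+1$ and $K^3$ outer tokens, and at most $dK^3$ inner tokens.
2. There are at most $t+1$ short runs.
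3. At least $K$ chunks other than the first contain at least $\sqrt d$ inner tokens each.
4. In each long run, the codes of its packs generate $\mathbb Z_r^{d'}$.

Property 1 is a Chernoff bound. For 2 and 3, extend the video indefinitely. Each of its first $2dK^3$ runs independently has length below $d^2$ with probability $O(d^{-2})$. More than $t$ do so with probability at most $d^{-t-1+o(1)}$. Each of chunks $2,\dots,2K+1$ independently has fewer than $\sqrt d$ inner tokens with probability $O(d^{-1/2})$, so 3 fails with negligible probability.

For 4, a long run contains $2d'$ distinct packs except with probability $2^{-\Omega(d)}$. Their codes fail to span modulo $q$ with probability at most $q^{-d'}$. If any property fails, the algorithm outputs an arbitrary pair.

*Step 2: a change of variables.* The vector of a run is the sum of $\kappa\mathbf c_i$ over its tokens $(i,\kappa)$. Consider a chunk with inner moves $g_1,\dots,g_l$ and run vectors $\boldsymbol\rho_1,\dots,\boldsymbol\rho_{l+1}$. With $\mathbf x_j=\boldsymbol\rho_1+\dots+\boldsymbol\rho_j$, its product is
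$$\sigma^{\langle\mathbf x_1,\mathbf s\rangle}(g_1)\cdots\sigma^{\langle\mathbf x_l,\mathbf s\rangle}(g_l)\ \tau^{\langle\mathbf x_{l+1},\mathbf s\rangle}.\tag{5}$$

Sample the short runs and outer tokens directly. Call $\mathbf x_j$ *free* if run $j$ is long. By property 4, the free vectors and inner moves of a uniform video are independent and uniform.

Given those vectors and moves, we can complete the video with the correct law. In each long run, take the $\kappa$'s to be a uniform solution of a linear system, which elimination with unit pivots finds efficiently. For each inner move, choose one of its $d$ tokens uniformly. So it suffices to produce the free vectors, the inner moves and the answer.

*Step 3: blocks and loose vectors.* In each chunk, take the maximal stretches of inner tokens whose two neighbouring runs are long. Cut each stretch into blocks of $K$ tokens, leaving fewer than $K$ over. Call every $\mathbf x_j$ outside these blocks *loose*, including the last vector of each chunk.

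There are $O(K^4)$ loose vectors. Every non-free vector is loose, and is determined by the free loose vectors and the short runs.

Sample the inner moves outside blocks directly. Set each free loose vector to $\mathbf v+y\mathbf u$, for a fresh sample $\mathbf v$ and a uniform $y\in\mathbb Z_r$. This vector is uniform with either kind of sample.

Let $e$ list the numbers $\langle\mathbf v,\mathbf s\rangle$ for these samples. Let $\beta$ list the numbers $\langle\boldsymbol\rho,\mathbf s\rangle$ for the short runs. We call $\pi=(e,\beta)$ the *pattern*. The algorithm does not know the true pattern, but it can enumerate the $\mathrm{polylog}\,d$ patterns with $|e|\le t$. With real samples, the true one is among them except with probability at most $\eta^td^{o(1)}$. By (5), the pattern and the block values determine the answer.

*Step 4: choosing block values.* Let $\Lambda=\mathrm{polylog}\,d$ be the number of sets of at most $t$ coordinates of $e$. In each of $K$ chunks given by property 3, designate $\Lambda$ consecutive blocks as a *controller*. Property 2 leaves room for this. Give every other block an independent uniform target value in $P$.

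Choose $z\in Y$ uniformly. For every enumerated pattern $\pi$, sample controller products
$$(C_1(\pi),\dots,C_K(\pi))\in P^K$$
uniformly subject to the answer being $z$ under that pattern. Dynamic programming over $Y$ does this efficiently. If there is no solution, choose the products arbitrarily.

*Step 5: implementing a controller.* Order the sets $S$ of at most $t$ error coordinates by size. There are $P$-valued functions $F_S$ such that
$$C_i(e,\beta)=\prod_SF_S(e_S,\beta)\qquad\text{for all }|e|\le t.$$
To construct them, let $F_S=1$ unless every entry of $e_S$ is nonzero. Define the remaining values, in order, so that the identity holds when $e$ has support exactly $S$. All later factors equal $1$ on such $e$.

Number these functions $F_1,\dots,F_\Lambda$. Choose independent uniform masks $r_1,\dots,r_{\Lambda-1}\in P$, and put $r_0=r_\Lambda=1$. Give block $j$ of the controller the target $r_{j-1}^{-1}F_jr_j$. At any fixed pattern, the targets are uniform subject to having product $C_i(\pi)$.

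Each target depends on at most $2t+1$ inner products $\langle\mathbf v,\mathbf s\rangle\in\mathbb Z_r$ with known vectors $\mathbf v$. If $r=q$, it already has the form required by Lemma 5.

Otherwise, $\mathbf s$ selects one entry of $\mathbf v$ from each of $k_0+1$ groups, the last coordinate being its own group. For each group and each base-$q$ digit position, form the vector that holds those digits of $\mathbf v$ on the group and is zero elsewhere. Its inner product with $\mathbf s$, modulo $q$, is that digit of the selected entry. Thus constantly many inner products modulo $q$ determine $\langle\mathbf v,\mathbf s\rangle$, and Lemma 5 again applies. This is the only use of sparsity.

Generate every block by Lemma 5, with fresh samples and its assigned target.

*Step 6: the output distribution.* Replace each block by the ideal output of Lemma 5. There are at most $dK^3$ blocks, so this costs distance at most $d^{1+o(1)}\eta^t$.

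With null samples, all free vectors and inner moves are now uniform and independent of $z$, as required.

With real samples, evaluate everything at the true pattern. The product of the video has the form
$$h_1C_1h_2C_2\cdots h_KC_Kh_{K+1}.$$
For $i\le K$, the factor $h_i$ contains the outer move that opens the chunk of controller $i$. These $K$ moves are independent and uniform in $L$, given all other choices made before $z$. Hence $h_1,\dots,h_K$ are independent and uniform.

By Lemma 3(3) and the transitivity of $N$ on $Y$, uniform controller products give a uniform answer in $Y$, conditional on the earlier choices, up to expected distance $2^{-\Omega(K)}$. Choosing $z$ first and then the $C_i$ is therefore, up to that distance, the same as choosing the $C_i$ uniformly and letting $z$ be the answer.

In the latter experiment, the masks make all block targets independent and uniform. The value of a uniform block is uniform, so the blocks themselves are independent and uniform. The video is thus uniform and $z$ is its answer. All errors sum to at most $d^2\eta^t$ for large $d$.

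Finally, $t$ and $k_0$ affect only factors of size $d^{o(1)}$ in the running time. ∎

### A.6 Completing the Proof

*Proof of Theorem 1.* Parts (a) and (b) are Lemmas 1 and 2.

For (c), use the library of Section A.5. Suppose that a distinguisher runs in time $d^c$ and has advantage at least $d^{-c}$ for infinitely many $d$. It reads at most $d^c$ examples. Choose a constant $t$ with $\delta t>2c+3$, and supply the examples by Lemma 6, using one set of codes.

The simulation changes the advantage by at most $2d^{c+2}\eta^t$, which is below $d^{-c}/2$ for large $d$. We can therefore distinguish real from null samples in time $d^{c+C_0+1}$, with advantage at least $d^{-c}/2$ for infinitely many $d$. When $r$ is not prime, this works for every $k_0$ with the same exponents. In either case it contradicts LPN($r$). ∎
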